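\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\Proof}{\par\textbf{Proof.}\ }
\newcommand{\Done}{\hfill$\blacksquare$\par}

\begin{document}
\begin{frontmatter}
\title{One preconditioner for all right-hand sides of a multilinear system with a symmetric strong $\M$-tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

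\begin{abstract}
This paper studies the multilinear system $\A x^{m-1}=b$, where $\A$ is a symmetric strong $\M$-tensor of order $m\ge3$ and dimension $n$, and $b>0$. From any vector $v>0$ with $\A v^{m-1}>0$ we form one matrix $L$. We prove that, for every $b$, the diagonally scaled Jacobian at the solution lies between $L/m$ and $mL$, and that the constant $m$ is sharp. Consequently, a two-step iteration preconditioned by $L$ has local convergence factor $(m-1)/(m+1)$, whatever the dimension, the entries and the right-hand side are. For fixed $m$, a Newton type scheme started at a multiple of $v$ reaches relative accuracy $\varepsilon$ in an energy norm with $O(\log(2\chi)\log(2\chi/\varepsilon))$ solves with $L$. Here $\chi$ depends only on $\A$ and $v$, and equals $n$ for a suitable $v$. Symmetry cannot be dropped: for a nonsymmetric tensor of order three, every preconditioned tensor splitting chosen independently of $b$ has worst-case factor at least $1-12/\sqrt n$.
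\end{abstract}
\end{frontmatter}

\section{Introduction}
Equations whose coefficients form a tensor occur in data analysis, in discretized differential equations and in the study of hypergraphs. The basic one is the multilinear system
\begin{equation}\label{sys}
\A x^{m-1}=b,
\end{equation}
where $\A=(a_{i_1\dots i_m})$ is a real tensor of order $m$ and dimension $n$, $x,b\in\R^n$, and
\[
(\A x^{m-1})_i=\sum_{i_2,\dots,i_m=1}^n a_{ii_2\dots i_m}x_{i_2}\cdots x_{i_m},\qquad i=1,\dots,n.
\]

Ding and Wei in \cite{DW} showed that \eqref{sys} has exactly one positive solution when $\A$ is a strong $\M$-tensor and $b>0$. They also gave a Newton method for symmetric $\A$. He et al.\ in \cite{HLQZ}, and Li et al.\ in \cite{LGX}, obtained globally and quadratically convergent Newton type methods. These solve a linear system with a new matrix at every step. Liu et al.\ in \cite{LLV1} developed tensor splitting methods, which keep one matrix throughout but can be very slow. Guo in \cite{Guo} analyzed their linear convergence through the derivative of the iteration map, and Niu et al.\ in \cite{NDSZ} used Anderson acceleration.

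Several preconditioners have been proposed to speed up the splitting methods. Li et al.\ in \cite{LLV2} used $I+S_\alpha$, Cui et al.\ in \cite{CLS} used $I+S_{\max}$, and Liu et al.\ in \cite{LLV3} gave a preconditioned SOR method. Beik et al.\ in \cite{BNJ} treated a general class built from the majorization matrix. Khosravi Dehdezi and Karimi in \cite{KK}, which is the starting point of this paper, proposed a flexible family with one upper and one lower diagonal in freely chosen positions. The typical theorem in this area compares the spectral radii of two iteration tensors. It shows that preconditioning does no harm, but it does not keep the convergence factor away from $1$.

This leaves open how much a preconditioner can achieve. For $m=2$ the matrix $A^{-1}$ is a perfect preconditioner for all $b$, and the only task is to approximate it. For $m\ge3$ the Jacobian at the solution depends on $b$, and its entries can change by arbitrarily large factors. It is therefore unclear whether any one matrix can serve all right-hand sides. We prove the following for $m\ge3$ and $b>0$.
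\begin{enumerate}
\item If $\A$ is a symmetric strong $\M$-tensor, then the diagonally scaled Jacobians for any two right-hand sides are spectrally equivalent with the sharp constant $m$ (Theorem \ref{main} and Proposition \ref{sharp}). Any one of them, $L$, preconditions all the others.
\item For such tensors, a two-step iteration with one solve with $L$ per step has local convergence factor $(m-1)/(m+1)$, which is $1/2$ for $m=3$. Any symmetric positive definite preconditioner for the matrix $L$ may replace $L$, and the factor then depends only on $m$ and on the quality of that preconditioner (Theorem \ref{local}).
\item For such tensors, a Newton type scheme that solves only with this fixed matrix converges from an explicit starting point for every $b$. Its cost has a bound free of $b$. With a suitable reference vector, which is computed once and is not counted in the cost, the bound is also free of the entries of $\A$ (Theorem \ref{global}).
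\item For nonsymmetric strong $\M$-tensors of order three, no dimension-free factor is possible with a matrix chosen independently of $b$, either for preconditioned tensor splittings or for our two-step iteration (Theorem \ref{nonsym}).
\end{enumerate}
As far as we know, no earlier preconditioner for \eqref{sys} has a convergence factor bounded in terms of the order alone on all symmetric strong $\M$-tensors.

The proofs use several known ideas. Kober in \cite{Kober} compared the difference of the arithmetic and geometric means with a variance. Chang et al.\ in \cite{CCL} used the lower half of this inequality, with the variables $x_i^{m/2}$, to bound the Laplacian form of a hypergraph below by that of a graph. Lemma \ref{ground} is a tensor version of the ground state representation; see \cite{FS} for other nonlinear versions. Preconditioning a nonlinear problem by a fixed equivalent linear operator is classical for uniformly elliptic equations \cite{FK}, where the equivalence comes from the ellipticity assumption. Here it is deduced from symmetry and the $\M$-tensor property alone.

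Section 2 collects notation and lemmas and defines the preconditioner. Section 3 contains the theorems and their proofs. Two examples are worked out in Section 4, and Section 5 has concluding remarks.

\section{Preliminaries}
Throughout, $m\ge3$, and $\R^{[m,n]}$ is the set of real tensors of order $m$ and dimension $n$. The identity tensor is $\I$, the vector of ones is $\one$, and $\rho$ denotes the spectral radius. Inequalities $\le$ and $<$, products $x\circ y$ and powers $x^{[r]}$ are entrywise, and $X=\diag(x)$. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. For positive definite $A$ and $B$ we write $\norm{h}_A^2=h^TAh$, and $\cond(A,B)$ is the ratio of the largest to the smallest eigenvalue of $A^{-1}B$.

A tensor is symmetric if its entries are invariant under all permutations of the indices. We put $\A x^m=x^T\A x^{m-1}$ and
\[
(\A x^{m-2})_{ij}=\sum_{i_3,\dots,i_m}a_{iji_3\dots i_m}x_{i_3}\cdots x_{i_m}.
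\]
For symmetric $\A$, the Jacobian of $x\mapsto\A x^{m-1}$ is $(m-1)\A x^{m-2}$. The majorization matrix $M(\A)$ has entries $a_{ij\dots j}$.

\begin{Definition}\cite{DQW}
A $\Z$-tensor is a tensor whose off-diagonal entries are nonpositive. A strong $\M$-tensor is a tensor $\eta\I-\B$ with $\B\ge0$ and $\eta>\rho(\B)$.
\end{Definition}

Let $\Omega=\{x>0:\A x^{m-1}>0\}$.

\begin{lem}\label{exist}\cite{DQW,DW}
A $\Z$-tensor $\A$ is a strong $\M$-tensor if and only if $\Omega\ne\emptyset$. In that case \eqref{sys} has a unique positive solution $x_*$ for every $b>0$.
\end{lem}

Thus $\Omega$ is the set of positive solutions for all positive right-hand sides.

For $u\in\R^m$ let $G(u)=|u_1\cdots u_m|^{2/m}$ if $u\ge0$ or $u\le0$, and let $G(u)=0$ otherwise. Define
\[
\Delta(u)=\frac1m\sum_k u_k^2-G(u),\qquad S(u)=\frac1{m(m-1)}\sum_{k<l}(u_k-u_l)^2 .
\]
Expanding the squares gives
\begin{equation}\label{Sform}
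S(u)=\frac1m\sum_ku_k^2-\frac1{m(m-1)}\sum_{k\ne l}u_ku_l=\frac{m\sum_k u_k^2-(\sum_k u_k)^2}{m(m-1)} .
\end{equation}
The first part of the next lemma is Kober's inequality \cite{Kober}. We include a proof for completeness.

\begin{lem}\label{kober}
If $u\ge0$, then $S(u)\le\Delta(u)\le(m-1)S(u)$. For every $u\in\R^m$,
\[
\tfrac{m-1}{m}S(u)\le\Delta(u)\le(m-1)S(u).
\]
\end{lem}
\Proof Let $u\ge0$. The geometric mean of the numbers $u_ku_l$, $k\ne l$, is $G(u)$. Hence $S\le\Delta$ by \eqref{Sform}. The upper bound says that
\[
f(u)=(m-1)\sum_k u_k^2+mG(u)-\Big(\sum_k u_k\Big)^2\ge0 .
\]
Suppose that the minimum $\lambda$ of $f$ on $\{u\ge0:\sum u_k^2=1\}$ is negative. A minimizer is not constant, and by the Cauchy--Schwarz inequality it has no zero entry. The Lagrange conditions show that each $u_k$ is a root of $(m-1-\lambda)t^2-(\sum_l u_l)t+G(u)$. So the entries take exactly two values $t_1,t_2$, and
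\[
\sum_l u_l=(m-1-\lambda)(t_1+t_2)>(m-1)(t_1+t_2).
\]
This is impossible, because each value occurs at most $m-1$ times.

Since $S$ and $\Delta$ are even, it remains to consider $u$ with entries of both signs. Then $\Delta(u)=\frac1m\sum u_k^2$. At most $m-1$ entries have the same sign, so $0\le(\sum u_k)^2\le(m-1)\sum u_k^2$. Both bounds now follow from \eqref{Sform}.\Done

For $x>0$ put $z=x^{[m/2]}$, $Z=\diag(z)$ and
\[
c(x)=x\circ\A x^{m-1},\qquad K(x)=X(\A x^{m-2})X,\qquad H(x)=Z^{-1}K(x)Z^{-1}.
\]
Note that $K(x)\one=c(x)$. For a tuple $e=(i_1,\dots,i_m)$ write $x^e=x_{i_1}\cdots x_{i_m}$ and $u_e=(u_{i_1},\dots,u_{i_m})$. Let $E$ be the set of tuples whose indices are not all equal, and put $w_e(x)=-a_ex^e$. For a $\Z$-tensor, $w_e(x)\ge0$ for $e\in E$. Finally, summing over all tuples, define
\[
Q(h)=\sum_e a_eG(h_e),\qquad h\in\R^n .
\]
Then $Q(x^{[m/2]})=\A x^m$ for $x\ge0$. The function $Q$ depends on $\A$ only.

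\begin{lem}\label{ground}
Let $\A$ be symmetric, $x>0$ and $u\in\R^n$. Then
\begin{align}
u^TK(x)u&=\sum_ic_i(x)u_i^2+\sum_{e\in E}w_e(x)S(u_e),\label{idK}\\
Q(z\circ u)&=\sum_ic_i(x)u_i^2+\sum_{e\in E}w_e(x)\Delta(u_e).\label{idQ}
\end{align}
\end{lem}
\Proof By symmetry,
\[
\sum_ic_i(x)u_i^2=\sum_ea_ex^e\,\frac1m\sum_ku_{i_k}^2,\qquad
u^TK(x)u=\sum_ea_ex^e\,\frac{\sum_{k\ne l}u_{i_k}u_{i_l}}{m(m-1)} .
\]
Also $Q(z\circ u)=\sum_ea_ex^eG(u_e)$. Subtract the first sum from the other two and use \eqref{Sform}. Both $S(u_e)$ and $\Delta(u_e)$ vanish for $e\notin E$.\Done

We now describe the iterations. A preconditioned tensor splitting method takes a matrix $P$ and a splitting $P\A=\E-\F$ with $\E x^{m-1}=M(\E)x^{[m-1]}$. It iterates $M(\E)x_{j+1}^{[m-1]}=\F x_j^{m-1}+Pb$. This is the case $N=M(\E)^{-1}P$, $\alpha=0$ of
\begin{equation}\label{old}
y_{j+1}=y_j+N(b-\A x_j^{m-1})+\alpha(y_j-y_{j-1}),\qquad y_j=x_j^{[m-1]}.
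\end{equation}
In particular, \eqref{old} contains the Jacobi, Gauss--Seidel and SOR type methods of \cite{KK} for all values of their parameters. We consider instead
\begin{equation}\label{new}
z_{j+1}=z_j+NX_j^{1-m/2}(b-\A x_j^{m-1})+\alpha(z_j-z_{j-1}),\qquad z_j=x_j^{[m/2]}.
\end{equation}
The last term is Polyak's momentum term \cite{Polyak}.

\begin{Definition}
The convergence factor of \eqref{old} or \eqref{new} at $b$ is the spectral radius, at the positive solution, of the derivative of the map that sends a pair of consecutive iterates to the next pair.
\end{Definition}

If this factor $q$ is less than $1$, then iterates started close enough to the solution converge with root-convergence factor at most $q$ \cite[Section 10.1]{OR}. The derivative has the form
\begin{equation}\label{Gamma}
\Gamma=\begin{pmatrix}(1+\alpha)I-NW&-\alpha I\\ I&0\end{pmatrix}.
\end{equation}
If $J$ is the Jacobian of $x\mapsto\A x^{m-1}$ at $x_*$, then
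\begin{equation}\label{W}
W=\tfrac1{m-1}JX_*^{2-m}\ \text{ for \eqref{old}},\qquad W=\tfrac2mX_*^{1-m/2}JX_*^{1-m/2}\ \text{ for \eqref{new}}.
\end{equation}

For a symmetric strong $\M$-tensor we fix any $v\in\Omega$ and take as preconditioner
\begin{equation}\label{L}
L=H(v)=V^{1-m/2}(\A v^{m-2})V^{1-m/2},\qquad V=\diag(v).
\end{equation}
If $\A$ is strictly diagonally dominant, one can take $v=\one$, and then $L_{ij}=\sum a_{iji_3\dots i_m}$. In general, a sufficiently accurate solution for one positive right-hand side gives such a $v$. The matrix $L$ has no more nonzero entries than $\A$, and $V^{m/2}LV^{m/2}=K(v)$ is symmetric and strictly diagonally dominant. Unlike $M(\A)$, it uses every entry of the tensor.

\section{The preconditioned Richardson and Newton type iteration schemes}
In Subsections 3.1--3.3, $\A\in\R^{[m,n]}$ is a symmetric strong $\M$-tensor, $L$ is given by \eqref{L}, and $\nu=\frac{m}{2(m-1)}\in(\frac12,\frac34]$.

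\subsection{\textbf{One matrix for all right-hand sides}}
\begin{thm}\label{main}
Let $\A\in\R^{[m,n]}$ be a symmetric strong $\M$-tensor. For all $x,v\in\Omega$, the matrices $H(x)$ and $H(v)$ are positive definite and
\[
\tfrac1m H(v)\preceq H(x)\preceq mH(v).
\]
In particular, $\cond(L,H(x_*))\le m^2$ for every $b>0$.
\end{thm}
\Proof Let $x\in\Omega$ and write $h=z\circ u$, so that $h^TH(x)h=u^TK(x)u$. We have $c(x)>0$ and $w_e(x)\ge0$, so $H(x)$ is positive definite by \eqref{idK}. Compare \eqref{idK} and \eqref{idQ} term by term, using Lemma \ref{kober}. This gives
\begin{equation}\label{HQ}
\tfrac{m-1}m\,h^TH(x)h\le Q(h)\le(m-1)\,h^TH(x)h,\qquad h\in\R^n.
\end{equation}
The same bounds hold at $v$ with the same function $Q$. Hence
\[
h^TH(x)h\le\tfrac m{m-1}Q(h)\le m\,h^TH(v)h .
\]
Exchanging $x$ and $v$ gives the other inequality.\Done

The first part of Lemma \ref{kober} improves \eqref{HQ} on nonnegative vectors:
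\begin{equation}\label{HQplus}
h^TH(x)h\le Q(h)\le(m-1)\,h^TH(x)h,\qquad h\ge0,\ x\in\Omega.
\end{equation}

\begin{prop}\label{sharp}
Let $m\ge3$ and $1<m'<m$.
\begin{enumerate}
\item There are a symmetric strong $\M$-tensor in $\R^{[m,4]}$ and $x,v\in\Omega$ for which $H(x)\preceq m'H(v)$ fails.
\item There are a symmetric strong $\M$-tensor in $\R^{[m,8]}$ and $x,v\in\Omega$ with $\cond(H(v),H(x))>m'^2$. Hence every positive definite matrix $C$ has $\cond(C,H(x))>m'$ or $\cond(C,H(v))>m'$.
\end{enumerate}
\end{prop}
\Proof 1. Let $\A$ be the symmetric $\Z$-tensor with
\[
\A x^m=x_1^m+x_2^m+d(x_3^m+x_4^m)-mx_1x_2x_3^{m-2}-\tfrac m{m-1}(x_1^{m-1}+x_2^{m-1})x_4 .
\]
Consider $x=(1,1,s^{1/(m-2)},t)^T$ with $s,t>0$ and $s+t<1$. The first two entries of $\A x^{m-1}$ equal $1-s-t$, and the last two are positive for large $d$. For $h=(1,-1,0,0)^T$,
\[
\tfrac12h^TH(x)h=1+\frac{s-(m-2)t}{m-1}.
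\]
This does not depend on $d$. It tends to $\frac m{m-1}$ as $(s,t)\to(1,0)$ and to $\frac1{m-1}$ as $(s,t)\to(0,1)$. Choose two points for which the ratio exceeds $m'$, and then choose $d$ so large that both lie in $\Omega$. By Lemma \ref{exist}, $\A$ is a strong $\M$-tensor.

2. Take the direct sum of two copies of this tensor, and the points $(x,v)$ and $(v,x)$. The last claim follows from $\cond(H_1,H_2)\le\cond(C,H_1)\cond(C,H_2)$.\Done

\subsection{\textbf{The Richardson type schemes with the preconditioner $L$}}
It is not necessary to solve exactly with $L$. From now on $C$ is any symmetric positive definite matrix with
\begin{equation}\label{C}
C\preceq L\preceq\kappa C .
\end{equation}
The choice $C=L$ gives $\kappa=1$. One may also use an incomplete factorization, a multigrid cycle, or a preconditioner for diagonally dominant matrices as in \cite{ST}.

\begin{thm}\label{local}
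Let $\A\in\R^{[m,n]}$ be a symmetric strong $\M$-tensor, let $C$ satisfy \eqref{C}, and take $N=\nu\omega C^{-1}$ in \eqref{new}. The following hold for every $b>0$.
\begin{enumerate}
\item If $\omega=\dfrac{2m}{m^2\kappa+1}$ and $\alpha=0$, the convergence factor is at most $\dfrac{m^2\kappa-1}{m^2\kappa+1}$.
\item If $q=\dfrac{m\sqrt\kappa-1}{m\sqrt\kappa+1}$, $\omega=\dfrac{4m}{(m\sqrt\kappa+1)^2}$ and $\alpha=q^2$, the convergence factor is $q$.
\end{enumerate}
\end{thm}
\Proof By \eqref{W}, $W=H(x_*)/\nu$, so $NW=\omega C^{-1}H(x_*)$. By Theorem \ref{main} and \eqref{C}, the eigenvalues $\lambda$ of $C^{-1}H(x_*)$ lie in $[1/m,m\kappa]$. The eigenvalues of \eqref{Gamma} are the roots of the polynomials
\[
\zeta^2-(1+\alpha-\omega\lambda)\zeta+\alpha .
\]
In case 1 the roots are $0$ and $1-\omega\lambda$, which gives the bound. In case 2 we have $\omega/m=(1-q)^2$ and $\omega m\kappa=(1+q)^2$. Thus $|1+q^2-\omega\lambda|\le2q$, and both roots have modulus $q$.\Done

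\begin{rem}
For $m=3$ and $C=L$, the second scheme is
\begin{equation}\label{m3}
z_{j+1}=z_j+\tfrac9{16}L^{-1}X_j^{-1/2}(b-\A x_j^2)+\tfrac14(z_j-z_{j-1}),\qquad x_j=z_j^{[2/3]},
\end{equation}
and its convergence factor is $1/2$.
\end{rem}

The same estimates relate the true factor of the Jacobi method to the spectral radius of its iteration tensor, which is the quantity compared in \cite{KK}.

\begin{prop}\label{jacobi}
Let $\A=\I-\F$, where $\F\ge0$ is symmetric and $\rho(\F)<1$. For every $b>0$, the convergence factor $q$ of \eqref{old} with $N=I$ and $\alpha=0$ equals $1-\lambda_{\min}(H(x_*))$ and satisfies
\[
\frac{1-\rho(\F)}{m-1}\le1-q\le1-\rho(\F).
\]
\end{prop}
\Proof By \eqref{W}, $W$ is similar to $H(x_*)$. The matrix $I-H(x_*)$ is symmetric and nonnegative. So $q=1-\lambda_{\min}(H(x_*))$, and this eigenvalue of $H(x_*)$ has a nonnegative eigenvector. By \cite{Qi}, $\rho(\F)=\max\{\F x^m:x\ge0,\ \sum x_i^m=1\}$. Hence $1-\rho(\F)=\min\{Q(h):h\ge0,\ h^Th=1\}$, and \eqref{HQplus} finishes the proof.\Done

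\subsection{\textbf{The Newton type scheme with the preconditioner $L$}}
Theorem \ref{local} is local. We now give a scheme with a global bound that solves only with the fixed matrix $C$. Up to a constant factor, its merit function is the one used in \cite{DW}:
\[
\Phi(x)=\A x^m-m\,b^Tx,\qquad\Phi_*=\Phi(x_*)=-(m-1)b^Tx_* .
\]

\begin{lem}\label{energy}
Let $b\ge0$, $x>0$, $u\ge-\one$ and $\tilde x=x\circ(\one+u)^{[2/m]}$. Put $\beta=x\circ b$, $r=c(x)-\beta$ and $D(u)=\sum_i\beta_iu_i^2+\sum_{e\in E}w_e(x)S(u_e)$. Then
\[
D(u)\le\Phi(\tilde x)-\Phi(x)-2r^Tu-r^Tu^{[2]}\le(m-1)D(u).
\]
\end{lem}
\Proof Apply \eqref{idQ} to $\A\tilde x^m=Q(z\circ(\one+u))$. The middle expression then equals
\[
\sum_i\beta_i\big[(1+u_i)^2+m-1-m(1+u_i)^{2/m}\big]+\sum_{e\in E}w_e(x)\Delta(\one+u_e).
\]
The bracket is $m\Delta(1+u_i,1,\dots,1)$. Also $mS(1+u_i,1,\dots,1)=u_i^2$ and $S(\one+u_e)=S(u_e)$. Now use the first part of Lemma \ref{kober}.\Done

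Take $b>0$ and use Lemma \ref{energy} with base point $x_*$. Then $r=0$ and $D(u)=u^TK(x_*)u$. Together with Theorem \ref{main} and \eqref{idK}, this gives, for every $x\ge0$,
\begin{align}
\tfrac1m\norm{z-z_*}_L^2&\le\Phi(x)-\Phi_*\le m(m-1)\norm{z-z_*}_L^2,\label{quad}\\
\sum_ib_ix_{*i}(z_i/z_{*i}-1)^2&\le\Phi(x)-\Phi_* .\label{comp}
\end{align}
So in the variable $z$, the gap $\Phi-\Phi_*$ is equivalent to one quadratic form on the whole orthant.

The steps of the scheme are taken in the variable $x^{[m-1]}$, as in \cite{LGX}, because of the following inequality.

\begin{lem}\label{convex}
Let $x>0$, $\eta>-\one$ and $t=(\one+\eta)^{[1/(m-1)]}$. Then
\[
x\circ\A(x\circ t)^{m-1}\ge c(x)+K(x)\eta .
\]
\end{lem}
\Proof We have $t_{i_2}\cdots t_{i_m}\le1+\frac1{m-1}(\eta_{i_2}+\dots+\eta_{i_m})$, with equality when the indices coincide. Multiply by $a_ex^e$, which is nonpositive for $e\in E$, and sum over the tuples with a given first index.\Done

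For $x\in\Omega$ define
\[
\chi(x)=\frac{\sum_ic_i(x)}{\min_ic_i(x)}\ge n,
\]
and put $\chi=\chi(v)$ and $\chi_*=\chi(x_*)$. The scheme uses the constants
\[
\tau=\frac1{20m},\qquad\theta=\frac\tau{200},\qquad\Lambda=10^5\chi,
\]
which have not been optimized. Arithmetic is assumed to be exact.

\medskip\noindent\textbf{Algorithm 1.} Start with $x=\lambda v$, where $\lambda^{m-1}=\max_ib_i/(\A v^{m-1})_i$, and with $\xi=0$ and $\delta=(\A x^m)^{1/2}$. Repeat the following steps.
\begin{enumerate}
\item Compute
\begin{gather*}
\beta=x\circ b,\qquad\pi=c(x)-\beta-\xi,\qquad\mu=\min\{\delta^2,\ \min_i(\pi_i+\beta_i)\},\\
R=\delta^2/\mu,\qquad\sigma=4\tau\delta^2/\Lambda,\qquad f=-\tau\pi+\sigma\one-\xi .
\end{gather*}
\item Apply $\ell=\lceil m\sqrt\kappa\,\ln(R^{3/2}/\theta)\rceil$ steps of the conjugate gradient method to $K(x)\eta=f$, with starting vector $0$ and preconditioner $ZCZ$. Call the result $\eta$, and put $s=K(x)\eta-f$.
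\item Put $t=(\one+\eta)^{[1/(m-1)]}$, and replace $(x,\xi,\delta)$ by
\[
x^+=x\circ t,\qquad\xi^+=t\circ s,\qquad\delta^+=(1-\tau/4)^{1/2}\delta .
\]
\end{enumerate}

The scaled residual $r=c(x)-\beta$ is split as $\pi+\xi$. The part $\pi$ will stay nonnegative, and $\xi$ is the error left by the previous inner iteration. The term $\sigma\one$ plays the role of the centering term in interior point methods.

\begin{thm}\label{global}
Let $\A\in\R^{[m,n]}$ be a symmetric strong $\M$-tensor, let $v\in\Omega$, let $C$ satisfy \eqref{C}, and let $b>0$. Then Algorithm 1 is well defined, and the following hold.
\begin{enumerate}
\item The iterates $x_j$ are positive and
\[
\norm{z_j-z_*}_L\le m\chi\,e^{-j/(160m)}\norm{z_*}_L,\qquad
\max_i\Big|\frac{(z_j)_i}{z_{*i}}-1\Big|\le\chi\sqrt{\chi_*}\,e^{-j/(160m)} .
\]
\item For $0<\varepsilon<1$, the accuracy $\norm{z_j-z_*}_L\le\varepsilon\norm{z_*}_L$ is reached after at most
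\begin{equation}\label{cost}
k_m\sqrt\kappa\,\Big(\ln\frac1\varepsilon+\ln(2\chi)\,\ln\big(2\chi\min\{\chi_*,1/\varepsilon\}\big)\Big)
\end{equation}
solves with $C$ and passes over the nonzero entries of $\A$. Here $k_m=O(m^2\ln^2m)$ depends only on $m$.
\item There is a vector $v\in\Omega$, depending only on $\A$, with $\chi=n$. For this $v$ and $C=L$, the cost is $O(\ln(2n)\ln(2n/\varepsilon))$ for fixed $m$, uniformly in $\A$ and $b$.
\end{enumerate}
\end{thm}

The proof rests on an invariant. For a triple $(x,\xi,\delta)$ with $x>0$, let $B=K(x)-\diag(\xi)$. By \eqref{idK},
\begin{equation}\label{Bnorm}
\norm u^2:=u^TBu=\sum_i(\pi_i+\beta_i)u_i^2+\sum_{e\in E}w_e(x)S(u_e).
\end{equation}
When $\pi+\beta>0$ this is a norm, and its dual norm is $\norm f_*=\norm f_{B^{-1}}$. We call the triple \emph{admissible} if
\begin{enumerate}
\item[(A1)] $\pi\ge0$ and $\pi+\beta\ge(\delta^2/\Lambda)\one$;
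\item[(A2)] $\norm\xi_*\le\theta\mu/\delta$;
\item[(A3)] $\Phi(x)-\Phi_*\le\delta^2$.
\end{enumerate}

\begin{lem}\label{step}
If $(x,\xi,\delta)$ is admissible, then $1\le R\le\Lambda$, Steps 1--3 are well defined, and $(x^+,\xi^+,\delta^+)$ is admissible.
\end{lem}
\Proof The bounds on $R$ follow from (A1). Note that $\tau\le1/60$ and $\mu/\delta\le\sqrt\mu\le\delta$.

\emph{(a) Properties of the norm.} The matrix $B$ has nonpositive off-diagonal entries and $B\one=\pi+\beta>0$, so $B^{-1}\ge0$. The form \eqref{Bnorm} is a nonnegative combination of the squares $u_i^2$ and $(u_i-u_k)^2$. Therefore
\begin{equation}\label{N1}
\norm u_\infty\le\norm u/\sqrt\mu,\qquad\norm{\phi(u)}\le(\sup|\phi'|)\,\norm u .
\end{equation}
Here $\phi$ acts entrywise, $\phi(0)=0$, and the supremum is over an interval containing $0$ and the entries of $u$. For the same reason, $\norm{u\circ u'}\le\norm u_\infty\norm{u'}+\norm{u'}_\infty\norm u\le2\norm u\norm{u'}/\sqrt\mu$. By duality, for all vectors $u$ and $a$,
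\begin{equation}\label{N2}
\norm{u\circ a}_*\le2\norm u\norm a_*/\sqrt\mu .
\end{equation}
With (A2) this gives
\begin{equation}\label{xi}
\norm{\xi\circ u}_*\le2\theta\frac{\sqrt\mu}\delta\norm u\le2\theta\norm u,\qquad|\xi^Tu^{[2]}|\le2\theta\norm u^2 .
\end{equation}
Hence $(1-2\theta)B\preceq K(x)\preceq(1+2\theta)B$. We have $r=\pi+\xi$, $\pi\ge0$ and $D(u)+\pi^Tu^{[2]}=\norm u^2$. So Lemma \ref{energy} yields, for $u\ge-\one$,
\begin{equation}\label{model}
(1-2\theta)\norm u^2\le\Phi(\tilde x)-\Phi(x)-2r^Tu\le m\norm u^2 .
\end{equation}

\emph{(b) The size of the residual.} Let $g=B^{-1}\pi$ and $\gamma=\norm g=\norm\pi_*$. Since $0\le\pi\le B\one$, we have $0\le g\le\one$. Take $u=-g/m$ in \eqref{model}, and use $\Phi(\tilde x)\ge\Phi_*$ and (A3). This gives $\gamma^2-2\theta\delta\gamma\le m\delta^2$, so
\[
\gamma\le(\sqrt m+2\theta)\delta\le m\delta .
\]
Next choose $u$ with $\tilde x=x_*$. The left inequality in \eqref{model} gives
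\begin{equation}\label{PL}
\Phi(x)-\Phi_*\le\frac{\norm r_*^2}{1-2\theta}\le\frac{(\gamma+\theta\delta)^2}{1-2\theta}\le\tfrac32(\gamma^2+\theta\delta^2).
\end{equation}
Let $p=\sigma B^{-1}\one$. By (A1), $\sigma\one\le4\tau B\one$, so $0\le p\le4\tau\one$. Then $\norm p^2=\sigma\one^Tp\le16\tau^2\delta^2n/\Lambda$, and $\norm p\le0.013\,\tau\delta$. Consequently $\norm f_*\le\tau\gamma+\norm p+\theta\delta\le0.051\,\delta$.

\emph{(c) The inner iteration.} By \eqref{idQ}, Lemma \ref{kober} and \eqref{xi},
\[
\tfrac12\norm u^2\le Q(Zu)\le m\norm u^2 .
\]
Combining this with \eqref{HQ} at the point $v$ gives $\cond(ZLZ,B)\le2m^2$. Therefore $\cond(ZCZ,K(x))\le4m^2\kappa$. For condition number $k$, $\ell$ conjugate gradient steps reduce the energy norm of the error by a factor of at most $2\big(\frac{\sqrt k-1}{\sqrt k+1}\big)^\ell\le2e^{-2\ell/\sqrt k}$ \cite{Saad}. Thus $\norm s_{K(x)^{-1}}\le2\theta R^{-3/2}\norm f_{K(x)^{-1}}$, and so
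\begin{equation}\label{s}
\norm s_*\le3\theta R^{-3/2}\norm f_*\le\tfrac12\theta\delta R^{-3/2}.
\end{equation}

\emph{(d) The size of the step.} We have $B\eta=f+s-\xi\circ\eta$. Hence $(1-2\theta)\norm\eta\le(0.051+\theta)\delta$, and $\norm\eta\le\delta/10$. Write $\eta=-\tau g+p+\eta'$. By \eqref{s}, (A2) and \eqref{xi},
\[
\norm{\eta'}=\norm{s-\xi-\xi\circ\eta}_*\le\big(\tfrac12+1+\tfrac15\big)\theta\sqrt\mu\le2\theta\sqrt\mu .
\]
So $\norm{\eta'}_\infty\le2\theta\le\tau$ and $\norm{\eta'}\le0.01\,\tau\delta$. It follows that
\begin{equation}\label{eta}
-2\tau\one\le\eta\le5\tau\one,\qquad\norm{\eta+\tau g}\le0.03\,\tau\delta .
\end{equation}
In particular $\norm\eta_\infty\le1/12$, so $x^+$ is defined and positive.

\emph{(e) Proof of (A3) for the new triple.} We have $x^+=\tilde x$ for $u=(\one+\eta)^{[\nu]}-\one$. The function $\phi(a)=(1+a)^\nu-1-\nu a$ satisfies $|\phi'(a)|\le\nu/12$ for $|a|\le1/12$. By \eqref{N1} and \eqref{eta},
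\[
\norm{u+\nu\tau g}\le\nu\tau\Big(\frac\gamma{12}+\frac\delta{30}\Big),\qquad\norm u\le\tau\Big(\gamma+\frac\delta{40}\Big)\le\frac\delta{10}.
\]
Using $1\le2\nu\le3/2$ and $m\tau=1/20$, we obtain
\[
2\pi^Tu\le-\frac{11}{12}\tau\gamma^2+\frac{\tau\gamma\delta}{20},\qquad
2\xi^Tu\le\frac{\tau\delta^2}{1000},\qquad
m\norm u^2\le\frac{\tau\gamma^2}{10}+\frac{\tau\delta^2}{16000}.
\]
Add these, and use $2\gamma\delta\le\gamma^2+\delta^2$ and \eqref{model}. This gives $\Phi(x^+)-\Phi(x)\le-\frac34\tau\gamma^2+\frac1{30}\tau\delta^2$. By \eqref{PL} and (A3),
\[
\Phi(x^+)-\Phi_*\le\Big(1-\frac\tau2\Big)(\Phi(x)-\Phi_*)+\Big(\frac1{30}+\theta\Big)\tau\delta^2\le\Big(1-\frac\tau4\Big)\delta^2 .
\]

\emph{(f) Proof of (A1) and (A2) for the new triple.} We have $\beta^+=t\circ\beta$. By Lemma \ref{convex},
\[
c(x^+)-\beta^+\ge t\circ(r+K(x)\eta)=t\circ\big((1-\tau)\pi+\sigma\one+s\big).
\]
Hence $\pi^+\ge t\circ((1-\tau)\pi+\sigma\one)\ge0$. By \eqref{eta}, $t\ge(1-2\tau)\one$, so
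\begin{equation}\label{mass}
\pi^++\beta^+\ge(1-2\tau)\big((1-\tau)(\pi+\beta)+\sigma\one\big).
\end{equation}
Each entry on the right is at least $(1-2\tau)(1+3\tau)\delta^2/\Lambda\ge\delta^2/\Lambda$. This proves (A1).

Inequality \eqref{mass} also gives $\pi^++\beta^+\ge0.9(\pi+\beta)$, so $\mu^+\ge0.9\mu$. Moreover, $w_e(x^+)\ge(1-2\tau)^{m/(m-1)}w_e(x)\ge0.9\,w_e(x)$ for $e\in E$. Thus $B^+\succeq0.9B$. By \eqref{N1}, $\norm{t-\one}\le\norm\eta\le\delta/10$. Then \eqref{N2} and \eqref{s} give
\[
\norm{t\circ s}_*\le\big(1+\tfrac15\sqrt R\big)\norm s_*\le0.6\,\theta\delta/R=0.6\,\theta\mu/\delta .
\]
In the new dual norm, the size of $\xi^+$ is therefore at most $(0.6/\sqrt{0.9})\,\theta\mu/\delta\le\theta\mu^+/\delta^+$. This proves (A2).\Done

\medskip
\textbf{Proof of Theorem \ref{global}.} At the start, $\xi=0$ and $\pi\ge0$ by the choice of $\lambda$. Also $\min_i(\pi_i+\beta_i)=\min_ic_i(x_0)=\delta_0^2/\chi$. So (A1) and (A2) hold. Since $\xi=0$, Lemma \ref{energy} gives $\Phi(\tilde x)-\Phi(x_0)\ge2\pi^Tu+\norm u^2\ge-\norm\pi_*^2$. As $B^{-1}\pi\le\one$, we get
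\[
\Phi(x_0)-\Phi_*\le\pi^TB^{-1}\pi\le\pi^T\one\le\delta_0^2 .
\]
Thus the first triple is admissible. By Lemma \ref{step}, so are all the others.

1. By the choice of $\lambda$, some entry of the initial $\pi$ is zero. Hence $b^Tx_0\ge\min_ic_i(x_0)=\delta_0^2/\chi$. With $a=\chi^{-1/(m-1)}$,
\[
-(m-1)b^Tx_*\le\Phi(ax_0)\le\delta_0^2(a^m-ma/\chi)=-(m-1)\delta_0^2\chi^{-m/(m-1)} .
\]
So $\delta_0^2\le\chi^2b^Tx_*$, and
\begin{equation}\label{delta}
\Phi(x_j)-\Phi_*\le\delta_j^2\le\chi^2e^{-j/(80m)}\,b^Tx_* .
\end{equation}
By \eqref{HQ}, $b^Tx_*=Q(z_*)\le m\norm{z_*}_L^2$. Also $b^Tx_*=\chi_*\mu_*$, where $\mu_*=\min_ib_ix_{*i}$. The two estimates now follow from \eqref{quad} and \eqref{comp}.

2. By part 1, $\lceil160m\ln(m\chi/\varepsilon)\rceil$ outer steps suffice. Each has at most
\[
1+m\sqrt\kappa\,\big(\ln(4000m)+\tfrac32\ln R\big)
\]
inner steps, where $R\le10^5\chi$. An inner step needs one solve with $C$ and one product with $K(x)$. Suppose that $j\ge80m\ln(4\chi^2\chi_*)$. Then $\delta_j^2\le\mu_*/4$ by \eqref{delta}. By \eqref{comp}, $z_j\ge z_*/2$, and so $x_j\ge x_*/2$. Every entry of $\beta$ is then at least $\mu_*/2\ge\delta_j^2$, so $R=1$. Summing the inner steps over $j$ gives \eqref{cost}.

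3. By \eqref{HQplus}, $\A x^m\ge\lambda_{\min}(L)\sum_ix_i^m$ for $x\ge0$. Hence $\A x^m-m\sum_i\ln x_i$ attains its minimum on the open positive orthant. A minimizer $v$ satisfies $c(v)=\one$, so $v\in\Omega$ and $\chi(v)=n$.\Done

\begin{rem}
Let $b\ge0$ be nonzero with some zero entries. As $a\downarrow0$, the positive solutions for $b+a\one$ converge to the maximal nonnegative solution $x_*$ \cite[Corollary 8]{Guo}, and \eqref{quad} passes to the limit. The rest of the proof needs $b>0$ only where $\chi_*$ occurs. So the first estimate in part 1 of Theorem \ref{global}, and parts 2 and 3 with $\chi_*=\infty$, also hold for this solution.
\end{rem}

\subsection{\textbf{Preconditioned schemes for nonsymmetric tensors}}
The next theorem allows an arbitrary matrix $N$. It may be dense, and its entries may have any signs.

\begin{thm}\label{nonsym}
For $n\ge3$, let $\A\in\R^{[3,n]}$ have the nonzero entries $a_{iii}=1$ for $1\le i\le n$, $a_{112}=-1$, and $a_{i,i-1,i+1}=-1$ for $1<i<n$. Then $\A$ is a strong $\M$-tensor. For every $N\in\R^{n\times n}$ and $\alpha\in\R$, and for each of the schemes \eqref{old} and \eqref{new}, the supremum $q$ of the convergence factor over $b>0$ satisfies
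\[
q\ge1-\frac{12}{\sqrt n}.
\]
\end{thm}
\Proof The entries of $\A x^2$ are $x_1^2-x_1x_2$, then $x_i^2-x_{i-1}x_{i+1}$ for $1<i<n$, and finally $x_n^2$. For $0<s\le1$ and $a>0$, the vector with entries $s^{2i}e^{-ai^2}$ lies in $\Omega$. So $\A$ is a strong $\M$-tensor, and $x(s)=(s^{2i})_{i=1}^n$ is a limit of points of $\Omega$.

For $s>0$, let $\Gamma(s)$ be the matrix given by \eqref{Gamma} and \eqref{W} with $x(s)$ in place of $x_*$. We may assume that $q$ is finite. Every point of $\Omega$ is the solution for some $b>0$. By continuity, $\rho(\Gamma(s))\le q$ for $0<s\le1$.

The Jacobian at $x(s)$ is $X^2T(s)X^{-1}$, where
\[
T(s)=\begin{pmatrix}2-s^2&-s^2&&&\\-1&2&-1&&\\&\ddots&\ddots&\ddots&\\&&-1&2&-1\\&&&0&2\end{pmatrix}.
\]
Thus $W_{ik}=\frac12s^{4(i-k)}T_{ik}(s)$ for \eqref{old}, and $W_{ik}=\frac23s^{3(i-k)}T_{ik}(s)$ for \eqref{new}. In both cases $s^4\Gamma(s)$ is a matrix polynomial of degree at most $8$. Hence
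\[
p_k(s)=s^{4k}\tr\Gamma(s)^k
\]
is a real polynomial of degree at most $8k$, and $|p_k|\le2nq^k$ on $[0,1]$.

Let $s_0=\big(\frac{2n-2}{2n-3}\big)^{1/2}>1$. The vector $(n-1,n-2,\dots,0)^T$ lies in the kernel of $T(s_0)$. So $W$ is singular at $s_0$, and $\Gamma(s_0)$ has the eigenvalue $1$.

By Chebyshev's extremal inequality \cite{Rivlin}, a real polynomial of degree at most $d$ that is bounded by $1$ on $[0,1]$ has modulus at most $\cosh(d\vartheta)$ at $s_0$, where $\cosh\vartheta=2s_0-1$ and $\vartheta>0$. Since $2s_0-1\le1+1/n$, we have $\vartheta\le\sqrt{2/n}$. Therefore
\[
|\tr\Gamma(s_0)^k|\le|p_k(s_0)|\le2n\,q^ke^{8k\sqrt{2/n}} .
\]
For any matrix $\Gamma$, $\limsup_k|\tr\Gamma^k|^{1/k}=\rho(\Gamma)$. Hence $1\le qe^{8\sqrt{2/n}}$, and $q\ge1-12/\sqrt n$.\Done

\section{Examples}
The figures in this section follow from the results above. They are not machine experiments.

\medskip\noindent\textbf{Example 1.} Let $\A$ be the Laplacian tensor of an $m$-uniform hypergraph plus a diagonal tensor with entries $h_i>0$. Let $d_i$ be the degree of vertex $i$, and let $d_{ik}$ be the number of edges containing both $i$ and $k$. Then $\one\in\Omega$, and for $v=\one$,
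\[
L_{ii}=d_i+h_i,\qquad L_{ik}=-\frac{d_{ik}}{m-1}\quad(i\ne k).
\]
The majorization matrix is diagonal. After the diagonal of $\A$ is normalized, the preconditioners of \cite{KK} equal $I$ for all values of their parameters. The Gauss--Seidel method then coincides with the Jacobi method, and the SOR method is \eqref{old} with $N=\omega I$ and $\alpha=0$.

In particular, take $m=3$, $n\ge5$, the edges $\{i,i+1,i+2\}$ modulo $n$, and $h_i=h$. The system is
\[
(3+h)x_i^2-x_{i-2}x_{i-1}-x_{i-1}x_{i+1}-x_{i+1}x_{i+2}=b_i,\qquad i=1,\dots,n .
\]
Here $\chi(\one)=n$, and $L$ is circulant with stencil $(-\frac12,-1,3+h,-1,-\frac12)$. A solve with $L$ costs $O(n)$ operations, as does a Jacobi step.

Dividing by $3+h$ gives a tensor $\I-\F$ with $\rho(\F)=3/(3+h)$. By Proposition \ref{jacobi}, the Jacobi factor is at least $3/(3+h)$ for every $b>0$. For the normalized tensor, $H(x_*)$ has unit diagonal, so $\lambda_{\max}\ge1$, while $\lambda_{\min}\le h/(3+h)$. For every $\omega$, the SOR factor is therefore at least
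\[
\frac{\lambda_{\max}-\lambda_{\min}}{\lambda_{\max}+\lambda_{\min}}\ge\frac3{3+2h}.
\]
Table \ref{T1} compares the methods for $h=n^{-2}$.

\begin{table}[h]
\caption{Asymptotic number of steps per decimal digit, $\ln10/\ln(1/q)$, for Example 1 with $h=n^{-2}$, $C=L$ and any $b>0$.}\label{T1}
\begin{center}
\begin{tabular}{|c|cccc|}
\hline
$n$&Jacobi, Gauss--Seidel&SOR, any $\omega$&Theorem \ref{local}(1)&Scheme \eqref{m3}\\
\hline
$10$&$\ge690$&$\ge345$&$\le10.4$&$\le3.4$\\
$100$&$\ge6.9\cdot10^4$&$\ge3.45\cdot10^4$&$\le10.4$&$\le3.4$\\
$1000$&$\ge6.9\cdot10^6$&$\ge3.45\cdot10^6$&$\le10.4$&$\le3.4$\\
\hline
\end{tabular}
\end{center}
\end{table}

\noindent\textbf{Example 2.} The third test problem in \cite{KK} is $\A=\eta\I-\B$ with $b_{i_1i_2i_3}=|\tan(i_1+i_2+i_3)|$, $n=10$ and $\eta=2000$. The parameters of the preconditioner are tuned there by experiment. This tensor is symmetric. So scheme \eqref{m3}, which has no parameter to tune, has factor $1/2$ on it for any $v\in\Omega$. The same holds for every $n$, every $\eta>\rho(\B)$ and every $b>0$.

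\section{Concluding remarks}
For a symmetric strong $\M$-tensor, preconditioning the system $\A x^{m-1}=b$ for all positive right-hand sides reduces to preconditioning one symmetric $M$-matrix. The reduction loses a factor of at most $m^2$ in the condition number. It gives a local convergence factor that depends only on the order, and a global bound that does not depend on $b$. For nonsymmetric tensors, the schemes \eqref{old} and \eqref{new} with a fixed matrix admit no dimension-free factor.

Two questions remain open here. The global bound \eqref{cost} contains logarithms of $\chi\ge n$, and we have not shown that they can be removed. We also do not know whether, for symmetric tensors, the unscaled scheme \eqref{old} can attain a dimension-free factor with some fixed matrix.

\end{document}
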